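\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{{\rm d}}
\newcommand{\rmi}{{\rm i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\WWW}{\mathcal{W}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfX}{\mathbf{X}}
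\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfalpha}{\boldsymbol{\alpha}}
\newcommand{\bfmu}{\boldsymbol{\mu}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bftheta}{\boldsymbol{\theta}}
\newcommand{\bfxi}{\boldsymbol{\xi}}
\newcommand{\bfdelta}{\boldsymbol{\delta}}
\newcommand{\skal}[2]{\langle #1,#2\rangle}
\newcommand{\dtv}{d_{\rm TV}}

\title{Optimal simulation of multivariate L\'evy-driven Ornstein-Uhlenbeck
processes from increments of the driving process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider simulating $m$ equally spaced observations of an $n$-dimensional
L\'evy-driven Ornstein-Uhlenbeck process with a scalar autocorrelation parameter
and a fixed initial value, when the driving process is accessible only through
independent increments of adaptively chosen lengths. We prove that the smallest
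total variation error achievable with $K$ increments on average, in the worst
case over all driving L\'evy processes, is of order $\min\{1,(mn)^2/K\}$. The
constants depend only on the product of the autocorrelation parameter and the
sampling interval. The rate is attained by an explicit randomised Riemann sum,
with no moment, smoothness or nondegeneracy assumption, whereas the Euler scheme
has worst-case error $1$ at every step size. For $n\ge2$, no scheme of this kind
is exact for all driving processes, whatever its cost. In contrast, for a fixed
weak variance alpha-gamma driving process with invertible covariance parameter,
a Gauss rule has an error that is exponentially small in the number of increments.

\vspace{0.5em}\noindent{\em Keywords:} L\'evy process, Ornstein-Uhlenbeck
process, Euler scheme, total variation distance, lower bound, variance gamma process.

\vspace{0.5em}\noindent{\em 2020 MSC Subject Classification:} Primary: 60G51,
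65C30; Secondary: 60E07, 60E15, 68Q17.
\end{abstract}

\section{Introduction}

Given an $n$-dimensional L\'evy process $\bfZ$ and a number $\lambda>0$, the
solution of
\begin{align}\label{sde}
 \rmd\bfX(t)=-\lambda\bfX(t)\,\rmd t+\rmd\bfZ(\lambda t),\quad \bfX(0)=\bfx_0\in\RR^n,
\end{align}
is called a \emph{L\'evy-driven Ornstein-Uhlenbeck process (LDOUP)}, and $\bfZ$
is its \emph{background driving L\'evy process (BDLP)}. Simulating the
observations $\bfX(\Delta),\dots,\bfX(m\Delta)$ amounts to simulating $m$
independent copies of the innovation term
$\bfZ^*(\Delta):=\int_0^{\lambda\Delta}e^s\,\rmd\bfZ(s)$.

Extending univariate work of Valdivieso, Schoutens and Tuerlinckx \cite{VST},
Lu \cite[Section 4.2]{Lu} treats this problem under the sole assumption that the
increments of $\bfZ$ can be simulated. He replaces $\bfZ^*(\Delta)$ by an Euler
sum and proves convergence for every BDLP, without a rate. The method is applied
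to the LDOUP driven by a weak variance alpha-gamma (WVAG) process, and its error
is detected by a Kolmogorov-Smirnov test at the largest sample size considered
\cite[Section 5.1]{Lu}. In this paper, we determine how accurate a method of this
generality can be. We measure the error in total variation, which controls every
test that could be applied to the simulated data.

Rates for the Euler scheme for L\'evy-driven equations have been obtained by
Protter and Talay \cite{PT} for smooth test functions, and by Jacod and Protter
\cite{JP} and Jacod \cite{Ja} for the pathwise error. These do not control the
total variation distance. The closest work to ours is by Cl\'ement \cite{Cl}, who
gives total variation rates for univariate, possibly nonlinear, equations driven
by a symmetric locally stable process, together with one-step lower bounds for
two particular schemes. The constants there depend on the driving process. We
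are not aware of an earlier total variation rate that holds for all BDLPs, or of
a lower bound in this distance that holds for all schemes based on increments.

More can be done when the law of the BDLP is known. There are exact methods for
gamma, univariate variance gamma and tempered stable models
\cite{Gr,QDZ,Sa}, and general methods that start from the characteristic function
\cite{BM} or from a shot noise representation \cite{Ka}. For the WVAG process,
Leung and Lu \cite{LL} have found the characteristic exponent of
$\bfZ^*(\Delta)$ in closed form. Our setting is different, as samples from an
unknown law must be turned into samples from a function of that law. In this
respect it resembles the Bernoulli factory of Keane and O'Brien \cite{KO}.

Our main result, Theorem \ref{main}, is that the best worst-case error achievable
with $K$ increments is of order
\begin{align*}
 1\wedge\frac{(mn)^2}{K}
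\end{align*}
for all $m,n,K\ge1$, with constants depending only on $\lambda\Delta$. For the
upper bound, we construct a randomised Riemann sum whose error is bounded
uniformly over all L\'evy processes, including those for which $\bfZ^*(\Delta)$
has atoms or charges proper subspaces (Theorem \ref{upper}). The lower bound
allows the scheme to choose the lengths of the increments adaptively, to stop at
a random time, and to process the increments in any measurable way. We also show
that no scheme is exact for all BDLPs when $n\ge2$ (Proposition \ref{noexact}).
Lastly, for a fixed WVAG process with invertible covariance parameter, we obtain
exponential convergence (Theorem \ref{gauss}).

Section \ref{prelim} sets up the problem. Section \ref{secupper} presents the two
schemes and Section \ref{seclower} the lower bounds. Section \ref{disc} discusses
the scope of the results. The proofs are collected in Section \ref{proofs}.

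\section{Preliminaries}\label{prelim}

Elements of $\RR^n$ are row vectors, $\bfe_1,\dots,\bfe_n$ is the standard basis,
$I_n$ is the identity matrix, and $\bfdelta_\bfx$ is the unit mass at $\bfx$. For
a finite signed measure $D$, let $\|D\|_1$ be the total mass of $|D|$. Under
convolution these measures form a commutative Banach algebra, whose exponential
is written $\exp$. For probability laws, $\dtv(P,Q):=\frac12\|P-Q\|_1$, and we use
the same notation for random vectors with these laws. We refer to \cite{Sato} for
background on L\'evy processes.

\subsection{The Innovation Term}

Throughout, $\tau:=\lambda\Delta>0$. The observations of \eqref{sde} satisfy
\begin{align}\label{ar}
 \bfX(k\Delta)=e^{-\tau}\big(\bfX((k-1)\Delta)+\bfZ^*(\Delta)^{(k)}\big),\quad k=1,\dots,m,
\end{align}
with iid copies $\bfZ^*(\Delta)^{(k)}$ of $\bfZ^*(\Delta)$. If $\Psi_\bfZ$ is the
characteristic exponent of $\bfZ$, then that of $\bfZ^*(\Delta)$ is
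(see \cite[Lemma 17.1]{Sato})
\begin{align}\label{ce}
 \int_0^\tau\Psi_\bfZ(e^s\bftheta)\,\rmd s=\tau\int\Psi_\bfZ(w\bftheta)\,\rho(\rmd w),
 \quad \rho(\rmd w):=\eins_{[1,e^\tau]}(w)\frac{\rmd w}{\tau w}.
\end{align}
The probability law $\rho$ has mean $\bar w:=(e^\tau-1)/\tau$. When $\bfZ$ is a
compound Poisson process, $\bfZ^*(\Delta)$ is distributed as the sum of the jumps
of $\bfZ$ on $[0,\tau]$, each multiplied by an independent variable with law $\rho$.

\subsection{Increment Schemes}

\begin{definition}
An \emph{increment scheme} starts from a random seed and makes a sequence of
\emph{queries}. The $j$th query is a length $d_j>0$, and its \emph{answer} is a
fresh sample of $\bfZ(d_j)$. After $T$ queries, the scheme stops and returns an
element of $(\RR^n)^m$. Each length, each decision to stop, and the output are
Borel functions of the seed and the answers received so far. These functions and
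the law of the seed may depend on $m,n,\lambda,\Delta,\bfx_0$, but not on $\bfZ$.
We require $T<\infty$ almost surely for every $\bfZ$.

The \emph{cost} of the scheme is $\sup_\bfZ\EE[T]$, and its \emph{error} is the
supremum over $\bfZ$ of the distance $\dtv$ between the output and
$(\bfX(\Delta),\dots,\bfX(m\Delta))$. Both suprema are over all $n$-dimensional
L\'evy processes. Let $\mathcal{E}_{m,n}(K)$ be the infimum of the error over all
increment schemes of cost at most $K$.
\end{definition}

The Euler scheme in \cite{Lu} is an increment scheme that makes no use of its
seed. Since \eqref{ar} is a bijection between observations and innovation terms
that does not involve $\bfZ$, we always regard the output as an approximation
$(\bfz_1,\dots,\bfz_m)$ of the $m$ innovation terms.

\section{Two Simulation Schemes}\label{secupper}

\subsection{General BDLP}\label{secbal}

We replace $\rho$ in \eqref{ce} by an average of random two-point laws $\sigma$
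on $[1,e^\tau]$ satisfying
\begin{align}\label{bal}
 \EE[\sigma]=\rho,\qquad \int w\,\sigma(\rmd w)=\bar w\quad\text{almost surely}.
\end{align}
The first property gives an isolated jump the correct multiplier. The second
reproduces the unknown drift exactly.

Let $\kappa:=\bar w-1$ and $p:=\kappa/(\tau e^\tau)\in(0,1/2]$. By convexity of
the exponential function, $\bar w+\kappa\le e^\tau$. Let $U$ have density
$q(u):=\cos^2(\pi u/2)\eins_{[-1,1]}(u)$, and let $\rho_0$ be the law of
$\bar w+\kappa U$. The density of $p\rho_0$ is at most $1/(\tau e^\tau)$, so
$\rho_1:=(\rho-p\rho_0)/(1-p)$ is a probability law with mean $\bar w$. Generate
$(W_-,W_+,A)$ as follows.
\begin{enumerate}[1.]
\item With probability $p$, set $W_\pm:=\bar w\pm\kappa U$ and $A:=1/2$.
\item Otherwise, draw $(W_-,W_+)$ from the law proportional to
\begin{align*}
 (w_+-w_-)\eins_{\{w_-<\bar w<w_+\}}\,\rho_1(\rmd w_-)\rho_1(\rmd w_+),
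\end{align*}
and set $A:=(W_+-\bar w)/(W_+-W_-)$.
\end{enumerate}
Put $\sigma:=A\bfdelta_{W_-}+(1-A)\bfdelta_{W_+}$, which has mean $\bar w$ in both
cases. Its expectation in Case 1 is $\rho_0$. In Case 2, the normalising constant
is $\int(w-\bar w)^+\rho_1(\rmd w)=\int(\bar w-w)^+\rho_1(\rmd w)$, so integrating
out one of the two points shows that its expectation is $\rho_1$. Hence
\eqref{bal} holds. Case 1 is an antithetic pair, and Case 2 is the two-point
decomposition used in the Skorokhod embedding \cite[Chapter 14]{Kal}.

\begin{definition}
Let $L\ge1$ be an integer and $h:=\tau/L$. The \emph{balanced scheme}
approximates $\bfZ^*(\Delta)$ by
\begin{align}\label{scheme}
 \bfZ^*_L:=\sum_{j=1}^L\Big(W_{j,-}\bfZ_{j,-}(A_jh)+W_{j,+}\bfZ_{j,+}((1-A_j)h)\Big),
\end{align}
where $(W_{j,-},W_{j,+},A_j)$ are copies of $(W_-,W_+,A)$, $\bfZ_{j,\pm}$ are
copies of $\bfZ$, and all the copies are independent. It uses $2L$ increments.
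\end{definition}

\begin{theorem}\label{upper}
There is a constant $C_\tau$, depending only on $\tau$ and bounded as
$\tau\to0$, such that for all $n,L\ge1$ and every $n$-dimensional L\'evy process
$\bfZ$,
\begin{align*}
 \dtv(\bfZ_L^*,\bfZ^*(\Delta))\le C_\tau\frac{n^2}{L}.
\end{align*}
\end{theorem}

\begin{remark}
The proof replaces the summands of \eqref{scheme} one at a time, as in
Lindeberg's method. Each replacement has a second-order error because the random
generator is unbiased, a mechanism also used by Campbell \cite{Ca} in quantum
simulation. Here, however, the generators admit no uniform bound. We control them
by the smoothing that the antithetic pairs in the other summands provide. This
smoothing acts in the directions and on the scales in which $\bfZ$ itself moves,
which is why only the dimension enters the bound. \qed
\end{remark}

\begin{remark}\label{path}
Using $m$ independent copies of $\bfZ_L^*$ in \eqref{ar} gives an error of at most
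$C_\tau mn^2/L$ for the observations. The same holds when $\bfX(0)$ is an
independent exact draw from any law, such as the stationary distribution. For a
test based on $N$ independent simulated paths, the rejection probability therefore
changes by at most $C_\tau Nmn^2/L$, whatever the BDLP. \qed
\end{remark}

\subsection{OU-WVAG Process}

Let $n\ge2$, $a>0$, $\bfalpha\in(0,1/a)^n$, $\bfmu,\bfeta\in\RR^n$, and let
$\Sigma$ be a covariance matrix. Put $\beta_k:=1/\alpha_k-a$,
$\bfalpha\diamond\bfmu:=(\alpha_k\mu_k)$ and
$\bfalpha\diamond\Sigma:=((\alpha_k\wedge\alpha_l)\Sigma_{kl})$. The process
$\bfZ\sim WVAG^n(a,\bfalpha,\bfmu,\Sigma,\bfeta)$ of \cite{BLM} has
characteristic exponent
\begin{align}\label{wvag}
\begin{split}
 \Psi_\bfZ(\bftheta)={}&\rmi\skal\bfeta\bftheta
 -a\log\Big(1-\rmi\skal{\bfalpha\diamond\bfmu}\bftheta
 +\tfrac12\bftheta(\bfalpha\diamond\Sigma)\bftheta'\Big)\\
 &-\sum_{k=1}^n\beta_k\log\Big(1-\rmi\alpha_k\mu_k\theta_k
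 +\tfrac12\alpha_k\Sigma_{kk}\theta_k^2\Big).
\end{split}
\end{align}
If $\Sigma$ is invertible, then so is $\bfalpha\diamond\Sigma$ by Oppenheim's
inequality.

Let $w_1,\dots,w_K\in(1,e^\tau)$ and $d_1,\dots,d_K>0$ be the nodes and weights of
the Gauss rule for the measure $\tau\rho$, which integrates polynomials of degree
at most $2K-1$ exactly. With independent copies $\bfZ_j$ of $\bfZ$, define
$\widehat\bfZ_K:=\sum_{j=1}^Kw_j\bfZ_j(d_j)$.

\begin{theorem}\label{gauss}
Let $\bfZ\sim WVAG^n(a,\bfalpha,\bfmu,\Sigma,\bfeta)$ with $\Sigma$ invertible, and
put $v^2:=(\bfalpha\diamond\bfmu)(\bfalpha\diamond\Sigma)^{-1}(\bfalpha\diamond\bfmu)'$.
Suppose that $\chi>0$ satisfies
\begin{align}\label{chi}
 (2+v^2/2)\sinh^2(\chi)\sinh^2(\tau/2)<1.
\end{align}
Then $\dtv(\widehat\bfZ_K,\bfZ^*(\Delta))\le Ce^{-2\chi K}$ for all integers
$K\ge1$, where $C$ depends on $\chi$, $\tau$ and the parameters of $\bfZ$.
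\end{theorem}

\begin{remark}
In the estimation study of \cite[Section 5]{Lu}, $\tau=0.5$ and
$v^2\approx0.278$. Condition \eqref{chi} then allows $e^{2\chi}=31$, so the error
is $O(31^{-K})$. \qed
\end{remark}

\section{Lower Bounds}\label{seclower}

We begin with two qualitative obstructions.

\begin{proposition}\label{noexact}
Let $m\ge1$.
\begin{enumerate}[(i)]
\item For every $n\ge1$, an increment scheme that does not use its seed has error
$1$. In particular, this holds for the Euler scheme with any step size.
\item For $n\ge2$, every increment scheme has strictly positive error, even if its
cost is infinite.
\end{enumerate}
\end{proposition}

The main result shows that the balanced scheme has the optimal order
simultaneously in the cost, the dimension and the number of observations.

\begin{theorem}\label{main}
There is an absolute constant $c>0$, and a constant $C'_\tau$ depending only on
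$\tau=\lambda\Delta$, such that for all $m,n,K\ge1$,
\begin{align*}
 c\Big(1\wedge\frac{(mn)^2}{K}\Big)\le\mathcal{E}_{m,n}(K)
 \le C'_\tau\Big(1\wedge\frac{(mn)^2}{K}\Big).
\end{align*}
\end{theorem}

Thus, for $0<\varepsilon<c$, the cost of guaranteeing an error of at most
$\varepsilon$ is of order $(mn)^2/\varepsilon$.

\begin{remark}
The rate comes from a birthday problem. For a suitable compound Poisson BDLP, an
accurate output must be assembled from about $mn$ jumps, each with its own
multiplier. Two jumps that fall into the same query cannot be given different
multipliers, and the output then lies in a set that the true innovation term
avoids. With $K$ queries, such a collision has probability about $(mn)^2/K$.

To apply this to every scheme, we choose the L\'evy measure at random, so that a
collision can be neither recognised nor undone. For $n\ge2$, the avoided set lies
in a union of subspaces. This exploits the mutually singular components of
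$\bfZ^*(\Delta)$, of the kind found in \cite[Section 3.1]{Lu}. For $n=1$, it is a
union of short intervals near $0$, which are reached when two large jumps almost
cancel. \qed
\end{remark}

\section{Discussion}\label{disc}

Theorem \ref{main} concerns the worst case over all BDLPs, in total variation,
with a fixed initial value. It does not preclude faster rates for a given BDLP, as
Theorem \ref{gauss} shows, or in weaker metrics, or for methods that can also
sample bridges of $\bfZ$. We have not tried to optimise the constants.

The proof for $n=1$ needs jumps of both signs, so the optimal rate for univariate
subordinators remains open. We also do not know whether an exact scheme of
infinite cost exists when $n=1$, or whether Theorem \ref{upper} has an analogue
when $\lambda$ is a matrix.

\section{Proofs}\label{proofs}

\subsection{Useful Lemmas}

For $y=(\bfy_1,\dots,\bfy_B)\in(\RR^n)^B$, let $R_y$ be the law of
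$\kappa\sum_{j}U_j\bfy_j$, where the $U_j$ are iid with density $q$. Put
$S_y:=\sum_j\bfy_j'\bfy_j$ and
\begin{align*}
 \ell^\epsilon_y(\bfx):=\bfx(S_y+\epsilon I_n)^{-1}\bfx',\qquad
 \ell_y(\bfx):=\lim_{\epsilon\downarrow0}\ell_y^\epsilon(\bfx)\in[0,\infty],
\end{align*}
the limit being monotone. For a measure $\sigma$ on $[1,e^\tau]$, let
$\sigma^\bfx$ be its image under $w\mapsto w\bfx$.

\begin{lemma}\label{smooth}
Let $\sigma$ be a probability law on $[1,e^\tau]$ with mean $\bar w$, and let
$C_1:=42(e^\tau-1)^2/\kappa^2$. For all $\bfx$ and $y$,
\begin{align*}
 \|(\sigma^\bfx-\rho^\bfx)*R_y\|_1\le C_1\big(1-e^{-\ell_y(\bfx)}\big).
\end{align*}
\end{lemma}

\begin{proof}
The left side is at most $2$, and $1\wedge\ell\le2(1-e^{-\ell})$. So it suffices to
bound it by $C_1\ell_y(\bfx)/2$ when $\ell_y(\bfx)<\infty$. In that case, $\bfx$
lies in the span of the $\bfy_j$, and $c_j:=\bfx S_y^+\bfy_j'$, with $S_y^+$ the
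pseudoinverse, satisfies $\bfx=\sum_jc_j\bfy_j$ and $\|\bfc\|^2=\ell_y(\bfx)$.

Let $g(\bfu):=\prod_jq(u_j)$. The function $q'$ is Lipschitz on $\RR$ with
$\int|q''|=2\pi$, and $s:=q'/q$ has mean $0$ and variance $\pi^2$ under $q$.
Almost everywhere, the second derivative of $g$ in the direction $\bfc$ is
\begin{align*}
 \partial_\bfc^2g(\bfu)=\sum_jc_j^2q''(u_j)\prod_{l\ne j}q(u_l)
 +g(\bfu)\sum_{j\ne l}c_jc_ls(u_j)s(u_l).
\end{align*}
Under $g$, the last sum has second moment at most $2\pi^4\|\bfc\|^4$. Hence
$\int|\partial^2_\bfc g|\le(2\pi+\sqrt2\pi^2)\|\bfc\|^2\le21\ell_y(\bfx)$.

The measure $(\sigma^\bfx-\rho^\bfx)*R_y$ is the image under
$\bfu\mapsto\bar w\bfx+\kappa\sum_ju_j\bfy_j$ of the signed density
\begin{align*}
 \bfu\mapsto\int g\Big(\bfu-\frac{w-\bar w}{\kappa}\bfc\Big)\,(\sigma-\rho)(\rmd w).
\end{align*}
Apply Taylor's formula at $w=\bar w$ with the integral remainder. The constant and
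linear terms vanish, because $\sigma$ and $\rho$ have the same mass and mean. The
remainder has $L^1$ norm at most
\begin{align*}
 \int\frac{(w-\bar w)^2}{2\kappa^2}\,(\sigma+\rho)(\rmd w)\int|\partial_\bfc^2g|
 \le\frac{C_1}{2}\ell_y(\bfx).\tag*{\qedhere}
\end{align*}
\end{proof}

The next lemma removes all dependence on the L\'evy measure. Its first step is the
leave-one-out bound for leverage scores, familiar from regression and matrix
sampling (see, for example, \cite{Co}).

\begin{lemma}\label{lev}
Let $\bfZ$ be a compound Poisson process with L\'evy measure $\nu$, and put
$\Lambda(y):=\int(1-e^{-\ell_y(\bfx)})\,\nu(\rmd\bfx)$. Let $h>0$ and let
$Y=(\bfY_1,\dots,\bfY_B)$ have iid entries, each of which is the difference of two
independent copies of $\bfZ(h/2)$ with probability $p$, and zero otherwise. Then
\begin{align*}
 \EE[1\wedge h\Lambda(Y)]\le\frac{8n}{pB}.
\end{align*}
\end{lemma}

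\begin{proof}
Let $\bfY_0$ be a further independent copy of $\bfY_1$, and put
$S:=S_Y+\bfY_0'\bfY_0$ and $\ell:=\ell_Y^\epsilon(\bfY_0)$. The Sherman-Morrison
formula gives $\ell/(1+\ell)=\bfY_0(S+\epsilon I_n)^{-1}\bfY_0'$. By exchangeability,
\begin{align}\label{loo}
 \EE[1-e^{-\ell}]\le2\,\EE\Big[\frac{\ell}{1+\ell}\Big]
 =\frac{2\,\EE[\operatorname{trace}(S(S+\epsilon I_n)^{-1})]}{B+1}\le\frac{2n}{B}.
\end{align}

Now condition on $Y$, and let $\bfG$ be centred Gaussian with covariance
$2(S_Y+\epsilon I_n)^{-1}$, independent of $\bfY_0$. With
$z:=e^{-\ell^\epsilon_Y(\bfx)}$, we have $\EE[\cos\skal\bfG\bfx]=z$ and
\begin{align*}
 \EE[(1-\cos\skal\bfG\bfx)^2]=\tfrac12(3-4z+z^4)
 =\tfrac12(1-z)^2(3+2z+z^2)\le3(1-z)^2.
\end{align*}
Thus, $V:=h\int(1-\cos\skal\bfG\bfx)\,\nu(\rmd\bfx)$ has mean
$\zeta:=h\int(1-e^{-\ell_Y^\epsilon(\bfx)})\,\nu(\rmd\bfx)$, and
$\EE[V^2]\le3\zeta^2$ by Minkowski's integral inequality. The characteristic
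function of $\bfY_0$ at $\bfG$ is $1-p+pe^{-V}$. Therefore, still conditionally on
$Y$, the Cauchy-Schwarz inequality gives, for $\zeta>0$,
\begin{align*}
 \EE[1-e^{-\ell}]=p\,\EE[1-e^{-V}]\ge p\,\EE\Big[\frac V{1+V}\Big]
 \ge\frac{p\,\zeta^2}{\zeta+3\zeta^2}\ge\frac p4(1\wedge\zeta).
\end{align*}
The resulting inequality is trivial for $\zeta=0$. Combine it with \eqref{loo} and
let $\epsilon\downarrow0$.
\end{proof}

The last lemma is the counting argument shared by the two lower bounds. In the
applications, $J$ indexes the jumps that a scheme uses, $E$ is the event that one
of them is spurious, and $o_j$ is a lower bound for the odds that the $j$th one is.

\begin{lemma}\label{count}
Let $K\ge1$, $r\ge1/24$, $\varepsilon\ge0$ and
$\delta:=\frac18\wedge\frac r{2000K}$. Let $E$ be an event and $\FFF$ a
$\sigma$-field, and let the finite set $J\subseteq\mathbb N$ and the numbers
$o_j\ge0$, $j\in J$, be $\FFF$-measurable. Suppose that
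\begin{enumerate}[(a)]
\item $\PP(|J|\ge r)\ge1/50-\varepsilon$;
\item $\PP(E)\le\varepsilon$;
\item $\PP(E^C\,|\,\FFF)\le(1+\sum_{j\in J}o_j)^{-1}$;
\item $\EE[|\{j\in J:o_j\le\delta\}|]\le10\delta K$.
\end{enumerate}
Then $\varepsilon\ge c_0(1\wedge r^2/K)$ for an absolute constant $c_0>0$.
\end{lemma}

\begin{proof}
By Markov's inequality, the set in (d) has at least $r/2$ elements with
probability at most $20\delta K/r\le1/100$. So by (a), we have
$\sum_{j\in J}o_j\ge x:=r\delta/2$ with probability at least $1/100-\varepsilon$.
Then (b) and (c) give $\varepsilon\ge(1/100-\varepsilon)x/(1+x)$, whence
$\varepsilon\ge(1\wedge x)/300$. Finally,
$x\ge\frac1{384}\wedge\frac{r^2}{4000K}$.
\end{proof}

\subsection{Proofs for Section \ref{secupper}}

\begin{proof}[Proof of Theorem \ref{upper}]
The characteristic function of $\bfZ_L^*$ is
\begin{align*}
 \bftheta\mapsto\Big(\EE\Big[e^{h\int\Psi_\bfZ(w\bftheta)\,\sigma(\rmd w)}\Big]\Big)^L.
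\end{align*}
The compound Poisson exponents $k(e^{\Psi_\bfZ/k}-1)$ converge locally uniformly
to $\Psi_\bfZ$, so the corresponding laws of $\bfZ^*_L$ and $\bfZ^*(\Delta)$
converge weakly. As $\dtv$ is lower semicontinuous under weak convergence, we may
assume that $\bfZ$ is a compound Poisson process, with L\'evy measure $\nu$.

For a probability law $\sigma$ on $[1,e^\tau]$, put
$G_\sigma:=\int(\sigma^\bfx-\bfdelta_{\mathbf 0})\,\nu(\rmd\bfx)$. Then
$\exp(hG_\sigma)$ is the law with exponent
$h\int\Psi_\bfZ(w\bftheta)\,\sigma(\rmd w)$. With $\sigma$ now the random law of
Section \ref{secbal}, define
\begin{align*}
 P_h:=\exp(hG_\rho),\qquad Q_h:=\EE[\exp(hG_\sigma)],\qquad D:=G_\sigma-G_\rho.
\end{align*}
The laws to be compared are $P_h^{*L}$ and $Q_h^{*L}$.

\emph{One replacement.} For $s\in[0,1]$, $M_s:=\exp(hG_{s\sigma+(1-s)\rho})$ is a
probability law. Taylor's formula in the convolution algebra, together with
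$\EE[D]=0$ from \eqref{bal}, gives
\begin{align}\label{taylor}
 Q_h-P_h=h\,\EE\Big[\int_0^1D*M_s\,\rmd s\Big]
 =h^2\,\EE\Big[\int_0^1(1-s)\,D*D*M_s\,\rmd s\Big].
\end{align}
By Lemma \ref{smooth}, $\|D*R_y\|_1\le C_1\Lambda(y)$. Take
$y,\tilde y\in(\RR^n)^B$, and write $u:=C_1h\Lambda(y)$ and
$\tilde u:=C_1h\Lambda(\tilde y)$. The trivial bound and the two forms of
\eqref{taylor} yield
\begin{align}\label{prod}
\begin{split}
 \|(Q_h-P_h)*R_y*R_{\tilde y}\|_1&\le\min\{2,u,\tilde u,u\tilde u\}\\
 &\le2C_1^2\,(1\wedge h\Lambda(y))(1\wedge h\Lambda(\tilde y)).
\end{split}
\end{align}

\emph{Smoothing by the other summands.} In Case 1 of Section \ref{secbal}, a
summand of \eqref{scheme} equals
$\bar w(\bfx_++\bfx_-)+\kappa U(\bfx_+-\bfx_-)$, where $U$ is independent of the
two increments $\bfx_\pm$. Let $k\ge1$ be an integer. Conditioning on everything
except these variables $U$ shows that $Q_{h/k}^{*2kB}$ is a mixture of translates
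of $R_Y*R_{\tilde Y}$, where $Y$ and $\tilde Y$ are independent and distributed as
in Lemma \ref{lev} with $(h,B)$ replaced by $(h/k,kB)$. That lemma gives
\begin{align*}
 \EE[1\wedge h\Lambda(Y)]\le k\,\EE\Big[1\wedge\frac hk\Lambda(Y)\Big]\le\frac{8n}{pB}.
\end{align*}
Hence, by \eqref{prod} with $kB$ in place of $B$, and with $C_2:=128C_1^2/p^2$,
\begin{align*}
 \|(Q_h-P_h)*Q_{h/k}^{*2kB}\|_1\le C_2n^2/B^2.
\end{align*}
By \eqref{taylor}, $\|Q_{h/k}-P_{h/k}\|_1\le2(h\|\nu\|_1/k)^2$, so
$Q_{h/k}^{*2kB}\to P_h^{*2B}$ in norm as $k\to\infty$. Taking $k=1$ and
$k\to\infty$, we obtain
\begin{align}\label{both}
 \|(Q_h-P_h)*Q_h^{*2B}\|_1\vee\|(Q_h-P_h)*P_h^{*2B}\|_1\le C_2n^2/B^2.
\end{align}

\emph{Conclusion.} Let $L\ge5$ and $B:=\lfloor(L-1)/4\rfloor\ge L/8$. In each term of
\begin{align*}
 Q_h^{*L}-P_h^{*L}=\sum_{j=0}^{L-1}(Q_h-P_h)*Q_h^{*j}*P_h^{*(L-1-j)},
\end{align*}
one of the exponents $j$ and $L-1-j$ is at least $2B$. By \eqref{both}, the sum
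has norm at most $64C_2n^2/L$. This proves the result with $C_\tau:=32C_2$, for
which the case $L\le4$ is trivial. As $\tau\to0$, we have $p\to1/2$ and
$(e^\tau-1)/\kappa\to2$, so $C_\tau$ stays bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
The Gauss rule integrates $w$ exactly, so the drift contributes
$\bfeta(e^\tau-1)$ to both random vectors. By \eqref{wvag}, the rest of $\bfZ$ is
a sum of $n+1$ independent linear images of processes $\bfV$, of dimension $n$ or
$1$, with exponents of the form
\begin{align*}
 \Psi_\bfV(\bftheta)=-b\log\big(1-\rmi\skal\bfv\bftheta+\tfrac12\|\bftheta\|^2\big),\quad b>0.
\end{align*}
Here $\|\bfv\|^2=v^2$ for the common component. For the others,
$\|\bfv\|^2=\alpha_k\mu_k^2/\Sigma_{kk}\le v^2$ by the Cauchy-Schwarz inequality.
As $\dtv$ is subadditive under convolution and does not increase under mappings,
it suffices to treat one such $\bfV$.

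Put $c_\bfv:=1+\|\bfv\|^2/2$, and let $\phi_u$ be the centred Gaussian density with
independent components of variance $u$. The process $\bfV$ is a Brownian motion
with drift $\bfv$, subordinated by a gamma process with L\'evy density
$be^{-s}/s$. Substituting $u=w^2s$ in the resulting L\'evy density of $w\bfV$
gives, for $w>0$,
\begin{align*}
 \Psi_\bfV(w\bftheta)&=\int(e^{\rmi\skal\bftheta\bfx}-1)f_w(\bfx)\,\rmd\bfx,\\
 f_w(\bfx)&:=b\int_0^\infty\phi_u(\bfx)\,e^{\skal\bfv\bfx/w-c_\bfv u/w^2}\,\frac{\rmd u}u.
\end{align*}
For complex $z=1/w$,
\begin{align*}
 \int\phi_u(\bfx)\big|e^{z\skal\bfv\bfx-c_\bfv uz^2}\big|\,\rmd\bfx
 &=e^{-u((\operatorname{Re}z)^2-c_\bfv(\operatorname{Im}z)^2)},\\
 \int\phi_u(\bfx)\big|e^{z\skal\bfv\bfx-c_\bfv uz^2}-1\big|\,\rmd\bfx
 &=O(\sqrt u),\quad u\le1,
\end{align*}
the latter locally uniformly in $z$. Therefore, the integral over $u$ that defines
$F(w):=f_w-f_1$ converges in $L^1$, locally uniformly on the sector
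$\{\operatorname{Re}w>\sqrt{c_\bfv}\,|\operatorname{Im}w|\}$, which is invariant
under $w\mapsto1/w$. So $F$ is holomorphic there with values in $L^1$.

Consider the closed ellipse with foci $1$ and $e^\tau$ and semi-axes
$\frac12(e^\tau-1)\cosh\chi$ and $\frac12(e^\tau-1)\sinh\chi$. It lies in the
sector when $\cosh^2\chi+c_\bfv\sinh^2\chi<\coth^2(\tau/2)$, which follows from
\eqref{chi}. Bernstein's estimate \cite[Theorem 8.1]{Tr}, applied to bounded linear
functionals of $F$, shows that the $k$th Chebyshev coefficient of $F$ on
$[1,e^\tau]$ has norm at most $2e^{-\chi k}$ times the maximum of $\|F\|_1$ on the
ellipse. The Gauss rule is exact for $k<2K$ and has positive weights of total
$\tau$. Hence
\begin{align*}
 D:=\tau\int F(w)\,\rho(\rmd w)-\sum_{j=1}^Kd_jF(w_j)
 \quad\text{satisfies}\quad\|D\|_1=O(e^{-2\chi K}).
\end{align*}
The exponents of the innovation term and of its approximation differ by
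$\int(e^{\rmi\skal\bftheta\bfx}-1)D(\bfx)\,\rmd\bfx$. Regarding $D$ as a signed
measure, the first law is thus the second convolved with
$\exp(D-(\int D)\bfdelta_{\mathbf 0})$. Their distance is at most
$(e^{2\|D\|_1}-1)/2=O(e^{-2\chi K})$.
\end{proof}

\subsection{Proofs for Section \ref{seclower}}

\begin{proof}[Proof of Proposition \ref{noexact}]
\textit{(i).} Let $\bfZ=N\bfe_1$, where $N$ is a Poisson process of rate $b$. The
output takes only countably many values, while the only atom of $\bfZ^*(\Delta)$
is $\mathbf 0$, with mass $e^{-b\tau}$. So the error is at least $1-e^{-b\tau}$,
and $b$ is arbitrary.

\textit{(ii).} With independent Poisson processes $N_1,N_2$ of rate $1$, consider
the BDLPs $N_1(\bfe_1+\bfe_2)$ and $N_1\bfe_1+N_2\bfe_2$. Given the seed, every
finite sequence of answers having positive probability under the first has positive
probability under the second. So the law of the output under the first is
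absolutely continuous with respect to its law under the second. This fails for the
true laws, since the set $\{w(\bfe_1+\bfe_2):w\ne0\}$ is charged by the first
innovation term but not by the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the upper bound, if $K\ge2m$, use Remark \ref{path} with
$L:=\lfloor K/(2m)\rfloor\ge K/(4m)$. If $K<2m$, then $(mn)^2/K>1/2$. As the error
never exceeds $1$, we may take $C'_\tau:=2\vee4C_\tau$.

For the lower bound, fix a scheme with cost at most $K$ and error $\varepsilon_0$.
We verify the hypotheses of Lemma \ref{count} with $r:=mn/24$ and with
$\varepsilon$ arbitrarily close to $\varepsilon_0$, which proves the theorem. Below,
$o(1)$ refers to $M\to\infty$, with the scheme and all other parameters fixed.

\medskip\noindent\textbf{The case $n\ge2$.} Put $k_0:=\lfloor n/2\rfloor$ and
$b:=k_0/(2\tau)$. Let $(s_i,\bfxi_i)$, $i\ge1$, be iid, where $s_i$ is standard
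exponential and, given $s_i$, $\bfxi_i\sim N(\mathbf 0,s_iI_n)$. Almost surely, the
$\bfxi_i$ are in \emph{general position}: if at most $n$ finite index sets have
linearly independent indicator vectors, then the sums of the $\bfxi_i$ over these
sets are linearly independent. This holds because those sums have a joint density.

Let $P_\xi$ be the law of the innovation term for the compound Poisson BDLP with
L\'evy measure $\frac bM\sum_{i=1}^M\bfdelta_{\bfxi_i}$. Using index sets contained
in $\{1,\dots,M\}$, call $\bfz\in\RR^n$
\begin{itemize}
\item \emph{pure with support $I$} if $\bfz=\sum_{i\in I}w_i\bfxi_i$, where
$1\le|I|\le k_0$ and the $w_i$ are nonzero and distinct;
\item \emph{tied} if $\bfz=\sum_{l=1}^kc_l\sum_{i\in I_l}\bfxi_i$, where
$1\le k\le k_0$, the $c_l$ are nonzero, and the $I_l$ are nonempty, disjoint and
not all singletons.
\end{itemize}
Since $2k_0\le n$, the support of a pure vector is unique.

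\emph{The true law.} We first show that $P_\xi$ does not charge the tied vectors.
Fix $I_1,\dots,I_k$ as above, and let $V$ be the span of the $k$ corresponding sums.
Given which atoms occur as jumps, the innovation term is $\sum_{i\in I}w_i\bfxi_i$
for some $I$, possibly empty, where $(w_i)$ has a Lebesgue density. If
$\bfxi_i\notin V$ for some $i\in I$, it is almost surely outside $V$. Otherwise,
general position and $k+1\le n$ force $\{i\}$ to be one of the $I_l$ for every
$i\in I$. Then its coefficient $c_l$ vanishes whenever $I_l$ is not a singleton.
As there are finitely many choices of $I_1,\dots,I_k$, the claim follows.

Next, let $N^{(1)},\dots,N^{(m)}$ be the numbers of jumps in the $m$ innovation
terms, which are iid Poisson with mean $k_0/2$. With probability $1-o(1)$, all
these jumps use different atoms. In that event, the supports of the pure innovation
terms have a union of size at least
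$R:=\sum_kN^{(k)}\eins_{\{N^{(k)}\le k_0\}}$. Put $u:=mk_0/2\ge1/2$. Then
$\EE[R]=u\,\PP(N^{(1)}<k_0)\ge u/2$ by Markov's inequality, and
$\EE[R^2]\le u+u^2\le3u^2$. As $u/4\ge r$, the Paley-Zygmund inequality gives
\begin{align}\label{pz}
 \PP(R\ge r)\ge1/48.
\end{align}

\emph{A run with fresh jumps.} Run the scheme on the compound Poisson process with
rate $b$ whose jump law is that of $\bfxi_1$, using $\bfxi_1,\bfxi_2,\dots$ in turn
as the jumps. Let $N_j$ be the number of jumps in the $j$th query, $\bfx_j$ its
answer, and $S_j$ the sum of the corresponding $s_i$. The total
$N_{\rm tot}:=\sum_jN_j$ is almost surely finite, and its law does not depend on $M$.

If instead the BDLP has L\'evy measure $\frac bM\sum_{i\le M}\bfdelta_{\bfxi_i}$,
the jumps are drawn from $\bfxi_1,\dots,\bfxi_M$ with replacement. For fixed $t$,
the first $t$ draws can be coupled with draws without replacement, except with
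probability $t^2/M$. After relabelling the atoms, the two runs then agree except
with probability $t^2/M+\PP(N_{\rm tot}>t)$. Let $M\to\infty$ and then
$t\to\infty$. It follows that the output of the run with fresh jumps satisfies
\begin{align}\label{transfer}
 \big|\PP((\bfz_1,\dots,\bfz_m)\in H_\xi)-\EE[P_\xi^{\otimes m}(H_\xi)]\big|
 \le\varepsilon_0+o(1)
\end{align}
uniformly over sets $H_\xi$ depending measurably and symmetrically on
$\bfxi_1,\dots,\bfxi_M$.

For this run, let $\FFF$ be generated by the seed and the pairs $(\bfx_j,S_j)$. Let
$J_k$ be the set of at most $k_0$ queries with $S_j>0$ such that $\bfz_k$ is a
linear combination of $(\bfx_j)_{j\in J_k}$ with nonzero coefficients, or
$J_k:=\emptyset$ if there is none. This set is unique by general position. Define
\begin{align*}
 J:=\bigcup_{k=1}^mJ_k,\qquad E:=\{N_j\ge2\text{ for some }j\in J\},\qquad
 o_j:=bd_jS_j/2.
\end{align*}

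\emph{Condition (a).} We claim that almost surely, if $\bfz_k$ is pure with support
$I$, then each $\bfxi_i$, $i\in I$, is the only jump of some query. Fix $I$ and
$i\in I$, and condition on $\FFF$, all the $N_j$ and all the $s_l$. This fixes
$\bfz_k$. Since the scheme sees only the answers, the $\bfxi_l$ are now independent
Gaussian vectors conditioned on their sums within each query.

If $\bfxi_i$ belongs to no query, it has a density given all the other $\bfxi_l$.
Purity would put it in the span of $\bfz_k$ and $(\bfxi_l)_{l\in I\setminus\{i\}}$,
which has dimension at most $k_0<n$. This has probability zero. If $\bfxi_i$ shares
a query with $\bfxi_{i'}$, it has a density given $\bfv:=\bfxi_i+\bfxi_{i'}$ and
the $\bfxi_l$ with $l\ne i,i'$. Setting $w_{i'}:=0$ when $i'\notin I$, purity would give
\begin{align*}
 (w_i-w_{i'})\bfxi_i=\bfz_k-w_{i'}\bfv-\sum_{l\in I\setminus\{i,i'\}}w_l\bfxi_l,
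 \qquad w_i\ne w_{i'}.
\end{align*}
Whether or not $i'\in I$, this again puts $\bfxi_i$ in a fixed subspace of dimension
at most $|I|<n$. The claim follows.

Consequently, $|J|$ is at least the size of the union of the supports of the pure
$\bfz_k$. By \eqref{pz} and \eqref{transfer},
$\PP(|J|\ge r)\ge1/48-\varepsilon_0-o(1)$.

\emph{Condition (b).} On $E\cap\{N_{\rm tot}\le M\}$, some $\bfz_k$ is tied. So
\eqref{transfer} gives $\PP(E)\le\varepsilon_0+o(1)$.

\emph{Condition (c).} Given the past and $(N_j,S_j)$, the answer $\bfx_j$ has law
$N(\mathbf 0,S_jI_n)$, which does not involve $N_j$. So the $N_j$ are independent
given $\FFF$, and when $S_j>0$,
\begin{align*}
 \PP(N_j=k\,|\,\FFF)\propto\frac{(bd_j)^k}{k!}\,\frac{S_j^{k-1}}{(k-1)!},\quad k\ge1.
\end{align*}
The ratio of the terms $k=2$ and $k=1$ is $o_j$. Hence
$\PP(E^C\,|\,\FFF)\le\prod_{j\in J}(1+o_j)^{-1}$, which implies (c).

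\emph{Condition (d).} Given the past, the $j$th query contains a jump with
probability at most $bd_j$, and in that event $S_j$ dominates a standard exponential
variable. So $0<o_j\le\delta$ has conditional probability at most
$bd_j\cdot2\delta/(bd_j)=2\delta$. This is a run on a L\'evy process, so the expected
number of queries is at most $K$, and (d) follows.

\medskip\noindent\textbf{The case $n=1$.} Put $b:=1/(2\tau)$, and let
$\omega_1,\dots,\omega_M$ be iid uniform on $\{0,1\}$. Given $\omega$, the BDLP is
$Z:=Z^\omega+C$, a sum of independent compound Poisson processes. The first has
L\'evy measure
\begin{align*}
 b\,\bfdelta_{-1}+\frac bM\sum_{l=1}^M\bfdelta_{\omega_l+g^l},\qquad 0<g<e^{-\tau},
\end{align*}
and we say that a jump of size $\omega_l+g^l$ has \emph{label} $l$. The second has
rate $\beta$ and Cauchy jumps of scale $H$. Its only purpose is to make very long
queries uninformative. The intervals $\WWW_l:=[g^l,e^\tau g^l]$ are disjoint.

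Fix $\gamma\in(0,1)$ and put $K':=\lceil K/\gamma\rceil$ and
$\beta:=\gamma/(m\tau)$. With $N$ Poisson of mean $1$, choose $g$ so small that
\begin{align}\label{gsmall}
 m\big(e^\tau g/\tau+\PP(N\ge e^{-\tau}/g)\big)\le\gamma.
\end{align}

\emph{Removing long queries.} Let $N_C$ be the number of jumps of $C$ up to time
$d$. Given $N_C\ge1$, $C(d)$ is Cauchy with scale $HN_C$, and a shift by $x$ moves
its law by at most $|x|/(\pi HN_C)$ in $\dtv$. Also, $\EE[|Z^\omega(d)|]\le3bd$ and
$\EE[\eins_{\{N_C\ge1\}}/N_C]\le2/(\beta d)$. Therefore, for every $M$ and $\omega$,
\begin{align*}
 \dtv(Z(d),C(d))\le e^{-\beta d}+\frac{6b}{\pi\beta H}.
\end{align*}
Choose $H$ and $d_*$ so that this is at most $\gamma/K'^2$ for all $d>d_*$. Call a
query \emph{short} if $d_j\le d_*$, and \emph{long} otherwise.

From now on, consider the modified run in which long queries are answered by $C$
alone, and in which the output is $\mathbf 0$ if the scheme has not stopped after
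$K'$ queries. Given $\omega$, its first $K'$ queries can be coupled with those of
the real run, except with probability $\gamma/K'$. Moreover, the real run makes more
than $K'$ queries with probability at most $\gamma$. So, given $\omega$, the modified
output is within $\varepsilon_0+2\gamma$ of the true law, and the modified run makes
at most $K+\gamma\le2K$ queries on average.

For a short query, let $k_j$ be its number of labelled jumps, $N_j^-$ its number of
jumps of size $-1$, and $D_j:=\sum\omega_l-N_j^-$, where the sum is over its labelled
jumps. Let $\FFF$ be generated by the seed, the contributions of $C$ to all answers,
and the list of labels and the value $D_j$ for each short query. The answers and the
output are $\FFF$-measurable. Define
\begin{align*}
 J:=\{l\le M:z_k\in\WWW_l\text{ for some }k\},\qquad
 E:=\{\omega_l=1\text{ for some }l\in J\}.
\end{align*}
Put $o_l:=1$ if the label $l$ never occurs in the run, and $o_l:=0$ if it occurs
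more than once. If it occurs exactly once, in the $j$th query, put
$o_l:=bd_j/(k_j-D_j+1)$.

\emph{Condition (a).} Let $R$ count the true innovation terms in which $Z^\omega$
has exactly one jump, and this jump has a label $l$ with $\omega_l=0$. With
probability at least $1-\gamma-o(1)$, the $m$ innovation terms contain no jump of
$C$ and no repeated label. In that event, they visit at least $R$ of the intervals
$\WWW_l$. Averaged over $\omega$, the law of $R$ converges to the binomial law with
parameters $m$ and $p_0:=1/(4e)$, whose second moment is at most $m^2p_0$. Since
$mp_0/2\ge r$, the Paley-Zygmund inequality gives $\PP(R\ge r)\ge p_0/4-o(1)$. As
$p_0/4>1/50$, we obtain $\PP(|J|\ge r)\ge1/50-\varepsilon_0-3\gamma$ for large $M$.

\emph{Condition (b).} Fix $\omega$, and consider a true innovation term with no
jump of $C$. If it contains a jump of modulus at least $1$, then given its jumps it
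has a density bounded by $1/\tau$. It then lies in
$\bigcup_l\WWW_l\subseteq(0,e^\tau g]$ with probability at most $e^\tau g/\tau$.
Otherwise, all its jumps have the form $g^l$ with $\omega_l=0$. If there are fewer
than $e^{-\tau}/g$ of them and the largest is $g^l$, then it lies in
$[g^l,g^{l-1})$, which meets no interval other than $\WWW_l$. With no jumps, it is
$0$. So by \eqref{gsmall} and the choice of $\beta$, the $m$ true innovation terms
visit some $\WWW_l$ with $\omega_l=1$ with probability at most $2\gamma$. Hence
$\PP(E)\le\varepsilon_0+4\gamma$.

\emph{Condition (c).} Given the past, the labels and the contribution of $C$ in a
query have a law that does not depend on $\omega$. So the conditional probability
of a configuration $\omega$ given $\FFF$ is proportional to the product, over the
short queries, of the Poisson probability with mean $bd_j$ at the point
$\sum\omega_l-D_j$. This point is at most $k_j-D_j$. Therefore, changing $\omega_l$
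from $0$ to $1$ multiplies the conditional probability by at least $o_l$. Starting
from the configurations that vanish on $J$ and changing one coordinate $l\in J$
produces distinct configurations, all belonging to $E$. Hence
$\PP(E\,|\,\FFF)\ge\PP(E^C\,|\,\FFF)\sum_{l\in J}o_l$, which is (c).

\emph{Condition (d).} Labels that never occur have $o_l>\delta$. Embed each short
query in an independent copy of $Z^\omega$ on $[0,d_*]$. This shows that the expected
number of repeated labels is at most $(bd_*K')^2/M=o(1)$.

It remains to count the labels that occur once. Given the past and $\omega$, the
numbers $k_j$ and $N_j^-$ of a short query are independent Poisson variables with
mean $u:=bd_j$, and $k_j-D_j\le N':=k_j+N_j^-$. So the conditional expected
contribution of this query to (d) is at most
\begin{align*}
 \EE\big[k_j\eins_{\{N'+1\ge u/\delta\}}\big]=u\,\PP(N'+2\ge u/\delta).
\end{align*}
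If $u\le4\delta$, this is at most $4\delta$. If $u>4\delta$, then since
$\delta\le1/8$, the event on the right implies $N'-2u\ge u/(4\delta)$, and
Chebyshev's inequality gives the bound $32\delta^2\le4\delta$. Summing over the
queries, the expectation in (d) is at most $8\delta K+o(1)\le10\delta K$ for large $M$.

Thus, Lemma \ref{count} applies with $\varepsilon=\varepsilon_0+4\gamma$. Letting
$\gamma\downarrow0$ completes the proof, with $c:=c_0/24^2$.
\end{proof}

\end{document}
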